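# When Does Data Mining Pay? A Square-Root Law for Price Informativeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

How quickly must an investor find useful signals for prices to keep improving? In the data-mining economy of Ke (2023), it is enough that data efficacy grow like the square root of the number of signals, and no smaller exponent works in general. I prove this for the optimally shrinking investor at every sample size and for every signal distribution with a fourth moment. The eventual decline in price informativeness, which Ke derives for a ridgeless investor in a large-sample limit, holds for every proper prior and every length of history. In large samples I find the exact break-even elasticity, allowing correlated signals. With independent Gaussian signals, the square-root law and the collapse of informativeness extend to the best of all learning algorithms that treat signals symmetrically, and the speed of the collapse has a phase transition.

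JEL Code: G12, G14, C55

Keywords: Data mining, Price informativeness, Data efficacy, Optimal shrinkage, Limits to learning

## 1 Introduction

An investor who acquires another predictor may capture more of the asset's payoff. She also has one more coefficient to estimate from the same history. Ke (2023) builds this tradeoff into an equilibrium model. There, *data efficacy* $\kappa$, the share of predictable variation covered by the data, is concave in the number of signals $n$. The main conclusion is that price informativeness and price volatility eventually fall as $n$ grows.

That conclusion (Proposition 4.1 and Corollary 1 of Ke, 2023) is derived for uncorrelated signals, in a large-sample limit, and for an investor with a diffuse prior who does not shrink. Optimal shrinkage is discussed in Appendix A.5 of that paper, under the proviso that its effect is small. This leaves three questions. Does the decline survive optimal shrinkage? When does it begin? Could a better algorithm avoid it?

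I answer them in terms of the elasticity $e=d\log\kappa/d\log n$.

First, for every history length $T$, informativeness under optimal shrinkage is a constant times
$$\frac{\kappa_n^2}{n}\,g_n,\qquad\text{where } g_n \text{ rises monotonically to } 1 .$$
A new signal therefore never hurts if $e\ge 1/2$. It hurts if $e$ is below $1/2$ by an explicit margin, of order $R^2T/n$ when that ratio is small (Proposition 3.1). Informativeness and volatility also eventually decline under every fixed proper prior (Proposition 3.2). Neither result uses random matrix limits.

Second, when $n$ and $T$ grow together, I give a necessary and sufficient condition for mining to raise informativeness, with correlated signals (Proposition 3.3). The break-even elasticity is always below $1/2$ and tends to $1/2$. For the efficacy curves used by Ke the optimum is unique, and in the leading case it has a closed form.

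Third, I let the investor use any algorithm that treats signals symmetrically, such as the LASSO, a neural network, or exact Bayesian variable selection. The highest attainable informativeness still rises when $e\ge1/2$ and still tends to zero (Proposition 3.4). With normal coefficients it is eventually strictly decreasing, and it decays like $(n/T)^{-\min(1,1/\lambda)+o(1)}$. Here $\lambda$ measures the evidence that the history contains about one true signal. For $\lambda<1$, the best algorithm ultimately improves on ridge regression by exactly the factor $(1-\lambda^2)^{-3/2}$.

**Literature** The closest results concern the two ends of the range of $e$. When all signals carry equal predictability ($e=1$), Kelly et al. (2024) show that optimally shrunk forecasts improve with $n$ in large samples. Nakkiran et al. (2021) prove a finite-sample counterpart for random projections of Gaussian data. When total signal is fixed ($e=0$), the limiting risk of tuned ridge regression rises with $n/T$ (Wu and Xu, 2020). In between, Hastie et al. (2022) study risk curves with polynomially decaying omitted signal, and Ignatiadis and Lolas (2021) compare the limiting risk of tuned ridge with and without a second group of features. I locate the boundary between gain and loss, and prove the sharp exponent in finite samples.

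The ratio of squared signal to dimension is familiar from simple high-dimensional classifiers (Trunk, 1979; Fan and Fan, 2008). The new ingredient in Proposition 3.1 is the exact monotonicity of the correction $g_n$.

My large-sample results start from two known formulas: the ridge risk of Dobriban and Wager (2018), and the Bayes risk of Reeves and Pfister (2019) and Barbier et al. (2019). My contribution there is to carry the formulas over to the data-mining economy and determine their behavior along mining paths.

Other work on costs of abundant data in markets includes Dugast and Foucault (2018), Martin and Nagel (2022), Nielsen (2023), and Chen et al. (2025).

Section 2 describes the economy, Section 3 states the results, and Section 4 concludes. Proofs are in Appendix A and supporting lemmas in Appendix B.

## 2 A Model of Data Mining and Prices

### 2.1 Environment

The economy is that of Ke (2023), with signals scaled to unit variance. A one-period asset pays
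$$f_{t+1}=\sum_i\beta_iX_{i,t}+\epsilon_{t+1}.$$
The investor discovers signals $1,2,\dots$ in order. The sum may also contain signals she never discovers. A redundant signal has $\beta_i=0$.

**Assumption 1.** The following three families are independent of one another.

1. The $X_{i,t}$ are i.i.d. over $i$ and $t$, with mean $0$, variance $1$ and fourth moment $m_4<\infty$.
2. The $\beta_i$ are uncorrelated with mean $0$, and $b=\sum_iE\beta_i^2\in(0,\infty)$.
3. The $\epsilon_t$ are i.i.d. with mean $0$ and variance $\sigma^2>0$.

The variance of the payoff is $v=b+\sigma^2$.

### 2.2 Data Efficacy and Learning

The investor holds $n$ signals (Ke's $P_1$) and $T$ past observations. Let $X$ be the $T\times n$ matrix of past signals, $y$ the vector of past payoffs, and $x$ the vector of current signals. Define
$$\kappa_n=\frac1b\sum_{i\le n}E\beta_i^2,\qquad s_n=b\kappa_n,\qquad r_n=\frac{s_n}{v}.$$
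Thus $r_n<1$ is the population $R^2$ of her data. When all true signals are equally strong, $\kappa_n$ is the expected share of them that she holds. The definition also covers the declining signal strengths of Ke's Appendix A.1.

In large samples, $n/T\to c$ and $\kappa_n\to\kappa(c)$, and I take $\kappa(c)$ to be continuously differentiable for $c>0$.

**Assumption 2 (Decreasing returns).** Efficacy is nondecreasing and concave. It is zero at zero and positive elsewhere.

**Definition 2.1.** The elasticity of data efficacy is
$$e_n=\frac{\log(\kappa_{n+1}/\kappa_n)}{\log(1+1/n)},\qquad\text{or in large samples}\qquad e(c)=\frac{c\kappa'(c)}{\kappa(c)}.$$

Assumption 2 puts both in $[0,1]$. Both tend to zero. Indeed, $\kappa$ is bounded and monotone, so $c\kappa'(c)\le2[\kappa(c)-\kappa(c/2)]\to0$. In the same way $n(\kappa_{n+1}-\kappa_n)\to0$.

Until Section 3.3, the investor has the prior $N(0,\sigma_\beta^2I/n)$ and attributes variance $v-s_n$ to noise. Her forecast is the ridge forecast
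$$\mu=x'(X'X+nzI)^{-1}X'y,\qquad z=\frac{v-s_n}{\sigma_\beta^2}.\tag{1}$$
*Optimal shrinkage* means $\sigma_\beta^2=s_n$.

### 2.3 Price Volatility and Price Informativeness

With risk aversion $\rho$, asset supply $Q$ and perceived variance $V$, the price is $\mu-\rho QV$. I measure volatility and forecasting price efficiency gross of the risk discount:
$$Vol=\operatorname{Var}(\mu),\qquad FPE=\frac{\operatorname{Cov}(f,\mu)^2}{\operatorname{Var}(\mu)}.$$
These are the quantities whose limits Ke computes, since $V$ is constant in that limit.

### 2.4 Benchmark: The Ridgeless Investor

Ke's Corollary 1 takes $\sigma_\beta^2=\infty$ and lets $n,T\to\infty$ with $n/T\to c$. It states that the limits of $Vol$ and $FPE$ decrease for large $c$. Ke's Proposition 4.2 shows that the limiting Sharpe ratio is an increasing function of $FPE$, and describes optimal mining by a first-order condition.

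## 3 Equilibrium Prices and the Break-Even Elasticity

### 3.1 Data Mining with a Finite History

The first proposition is the main finite-sample result.

**Proposition 3.1 (Square-root law)**
*Suppose Assumptions 1 and 2 hold and shrinkage is optimal. Put*
$$h_n=\frac{r_n(T+m_4-2)}{n},\qquad \delta_n=\frac{5h_n(1+h_n)}{4(1-r_n)^2}.$$
*Then the following hold for all $T\ge1$ and $n\ge1$.*

*(i) There is a nondecreasing sequence $g_n$ such that*
$$FPE_n=Vol_n=\frac{Tb^2}{v}\,\frac{\kappa_n^2}{n}\,g_n,\qquad \frac1{1+h_n}\le g_n\le1.\tag{2}$$

*(ii) The elasticity of informativeness satisfies*
$$2e_n-1\;\le\;\frac{\log(FPE_{n+1}/FPE_n)}{\log(1+1/n)}\;\le\;2e_n-1+\delta_n.\tag{3}$$

*Hence signal $n+1$ weakly raises $FPE$ and $Vol$ if $e_n\ge1/2$, and strictly lowers them if $e_n<(1-\delta_n)/2$. Both are strictly decreasing for all large $n$.*

Since $\delta_n\to0$, the constant $1/2$ cannot be lowered. The band is already narrow at realistic sizes. With 240 observations, 100 Gaussian signals and a population $R^2$ of one percent, the break-even elasticity lies between $0.484$ and $0.5$.

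The monotonicity of $g_n$ has a simple source. One application of Jensen's inequality shows that $g$ rises when the new signals are worthless. A different application shows that it rises when they are as good as the average old signal. Convexity in signal strength covers every case between these two, and Assumption 2 permits no others.

**Remark 1 (A rule of thumb).** Let $n^\circ$ maximize $\kappa_n^2/n$. By (2), stopping before $n^\circ$ never does better than stopping at $n^\circ$. Also $FPE_{n^\circ}\ge\max_nFPE_n/(1+h_{n^\circ})$. Given the sequence $\kappa_n$, this rule requires neither $T$ nor $\sigma^2$.

The eventual decline does not depend on a well-calibrated prior.

**Proposition 3.2 (Every proper prior)**
*Suppose Assumptions 1 and 2 hold. Fix any $T\ge1$ and $\sigma_\beta^2\in(0,\infty)$. Then $FPE_n$ and $Vol_n$ are strictly decreasing for all large $n$. Moreover $n\,FPE_n\to Ts_\infty^2/v$, where $s_\infty=\lim s_n$.*

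### 3.2 Correlated Signals and Optimal Data Mining

In large samples the band in (3) can be replaced by an exact threshold, and the observed signals may be correlated.

**Assumption 3.** Let $n/T\to c$, and modify Assumption 1 as follows.

1. The observed signal vector is $\Psi^{1/2}$ times a vector of i.i.d. standardized entries with a finite twelfth moment. It is independent of the unobserved signals.
2. $\Psi$ has unit diagonal and eigenvalues at most $\bar\ell$. Its spectral distribution converges to a law $H$ that does not depend on $c$.
3. The observed coefficients have covariance $(s_n/n)I$.

Part 3 holds when the true signals occupy uniformly random positions. It costs no generality when $\Psi=I$.

Write $s=b\kappa(c)$. Let $\theta(c)$ be the unique positive root of
$$\frac{v-s}{s}\,\theta+\int\frac{\ell\theta}{1+\ell\theta}\,dH(\ell)=\frac1c.\tag{4}$$

**Proposition 3.3 (Exact break-even elasticity)**
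*Under Assumptions 2 and 3 and optimal shrinkage, $FPE$ and $Vol$ converge to $q(c)=s\int\ell^2\theta(1+\ell\theta)^{-1}dH$. The derivative $q'(c)$ has the sign of $e(c)-e^*(c)$, where*
$$e^*=\frac{\eta}{1+\eta},\qquad \eta=\frac{\int\ell^2(1+\ell\theta)^{-2}dH}{\int\ell^2(1+\ell\theta)^{-1}dH}.$$
*For every $H$,*
$$\frac{1}{2+\bar\ell\, b/(c\sigma^2)}\le e^*(c)<\frac12.\tag{5}$$
*So $q'(c)>0$ whenever $e(c)\ge1/2$, and $q'(c)<0$ for all large $c$.*

A first-order condition need not identify the optimum. The next result gives a case in which it does.

**Corollary 1 (A unique optimum)**
*Suppose also that $\Psi=I$ and that $e(c)$ is nonincreasing, with $e(0+)>1/2$. Then $q$ strictly increases up to a point $c^*$ and strictly decreases after it. This point is the unique solution of $e(c)=1/(2+\theta(c))$.*

*The conditions on $e$ hold for $\kappa(c)=1-(1+c)^{-\alpha}$ with any $\alpha>0$. For $\alpha=1$,*
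$$c^*=\sqrt{(b/\sigma^2)^2+3b/\sigma^2+1}-b/\sigma^2 .$$

Ke's figures use $\alpha=1$, $b/\sigma^2=10$ and $T=100$. For these values, informativeness and the Sharpe ratio peak at $c^*=\sqrt{131}-10$, or about 145 signals.

### 3.3 Data Mining with Any Learning Algorithm

Ridge regression makes no attempt to tell true signals from redundant ones. I now ask how much of the decline is due to that limitation.

**Definition 3.1.** A *symmetric rule* is a square-integrable, possibly randomized forecast $\mu(X,y,x)$ whose conditional law is unchanged when the columns of $X$ and the entries of $x$ are permuted together. The *frontier* $FPE^{\max}$ is the supremum of $FPE$ over nonconstant symmetric rules.

A rule may use every model parameter and unlimited computation. The class contains the cross-validated LASSO, random forests with random tie-breaking, neural networks with exchangeable initialization, and the posterior mean under any exchangeable prior. Some restriction is necessary, because an investor who uses the order of discovery can always discard her latest signals.

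**Assumption 4.** In Assumption 1, signals and noise are Gaussian. There are $P$ true signals, with coefficients $\sqrt{b/P}\,B_i$. The $B_i$ are i.i.d. copies of a symmetric variable $B$ with unit variance and all moments finite. Exactly $P_x$ true signals are observed. As $T\to\infty$,
$$P/T\to d\in(0,\infty),\qquad n/T\to c,\qquad P_x/P\to\kappa(c).$$

The limiting share of observed signals that are true is $\pi(c)=d\,\kappa(c)/c\le1$.

Let $\phi$ be the standard normal density. For $\gamma>0$, define
$$L(y)=E\exp\big(\sqrt\gamma By-\tfrac12\gamma B^2\big),\qquad N(y)=\frac{L'(y)}{\sqrt\gamma},\qquad G(\pi,\gamma)=\int\frac{N^2\,\phi}{1-\pi+\pi L}\,dy .$$
For $u,q\in[0,b]$, define
$$\gamma(u)=\frac{b}{d\,(v-u)},\qquad \Gamma_c(u)=bd\,\frac{\kappa(c)^2}{c}\,G\big(\pi(c),\gamma(u)\big),\qquad W_c(q)=\int_0^q\frac{\Gamma_c(u)-u}{(v-u)^2}\,du .$$
Let $q^-(c)$ and $q^+(c)$ be the smallest and largest maximizers of $W_c$. To allow for jumps, I call the frontier *strictly increasing* on an interval if $q^+(c)<q^-(c')$ for all $c<c'$ in it. Strict decrease is defined in the same way.

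**Proposition 3.4 (The frontier of all symmetric rules)**
*Suppose Assumptions 2 and 4 hold.*

*(i) Every limit point of $FPE^{\max}$ lies in $[q^-(c),q^+(c)]$.*

*(ii) The frontier is strictly increasing on every interval on which $e\ge1/2$. It satisfies $q^+(c)\to0$ as $c\to\infty$.*

*For the remaining parts, let $B$ be normal and put*
$$\lambda=\frac{b}{dv},\qquad \bar e=\frac1{1+\max(1,\lambda)}.$$

*(iii) For every $\delta>0$ there is a $c_0$, not depending on $\kappa$, with the following property. On any interval in $[c_0,\infty)$, the frontier is strictly increasing if $e\ge\bar e+\delta$ throughout, and strictly decreasing if $e\le\bar e-\delta$ throughout. In particular, it is strictly decreasing for all large $c$.*

*(iv) Let $q(c)$ be the ridge limit of Proposition 3.3 with $\Psi=I$. As $c\to\infty$,*
$$q^\pm(c)=c^{-\min(1,1/\lambda)+o(1)},\qquad \frac{q^\pm(c)}{q(c)}\to\begin{cases}(1-\lambda^2)^{-3/2}&\text{if }\lambda<1,\\ \infty&\text{if }\lambda\ge1.\end{cases}$$

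The parameter $\lambda=\lim T(b/P)/v$ is the mean squared noncentrality of the univariate $t$-statistic of a true signal. When $\lambda<1$, true signals do not stand out, and variable selection changes only a constant. With Ke's values $b=10$, $\sigma^2=1$ and $P=10T$, we have $\lambda=1/11$. The best symmetric algorithm then ultimately beats ridge by about 1.25 percent. When $\lambda>1$, selection slows the decline and lowers the break-even elasticity, but informativeness still tends to zero.

**Remark 2 (Scope).** The three extensions have separate hypotheses. The finite-sample results assume independent signals. Proposition 3.3 excludes pervasive factors and correlation with omitted signals. Proposition 3.4 is asymptotic and assumes independent Gaussian signals. I do not prove a single statement that removes all of these restrictions.

## 4 Conclusion

Whether more data improve prices depends on the elasticity of data efficacy. Mining pays as long as that elasticity is at least one half, and decreasing returns eventually push it below the break-even level. Under optimal shrinkage this holds at every sample size. In large Gaussian economies it holds for the best symmetric algorithm too, so the cost of complexity identified by Ke cannot be removed by a better choice of such an algorithm.

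## A Proofs

**Proof of Proposition 3.1**

*Step 1: exact moments.* The forecast (1) is symmetric and the signals are exchangeable. Permuting the first $n$ coefficients uniformly at random therefore leaves the law of $(f,\mu)$ unchanged. After this permutation their covariance is $(s/n)I$, where $s=s_n$.

Let $\xi_i\in\mathbb R^T$ be the $i$th column of $X$, and put $U_n=XX'/n=n^{-1}\sum_{i\le n}\xi_i\xi_i'$. Then
$$E[yy'\mid X,x]=sU_n+(v-s)I,\qquad E[fy\mid X,x]=\frac sn Xx.\tag{6}$$
Also $\mu=n^{-1}(Xx)'(U_n+zI)^{-1}y$ has mean zero, and $E[(Xx)(Xx)'\mid X]=nU_n$. Hence
$$\operatorname{Cov}(f,\mu)=\frac1nE\,C(U_n,s),\qquad \operatorname{Var}(\mu)=\frac1nE\,D(U_n,s),\tag{7}$$
where
$$C(U,s)=s\operatorname{tr}\big[U(U+zI)^{-1}\big],\qquad D(U,s)=\operatorname{tr}\big[U\,(sU+(v-s)I)\,(U+zI)^{-2}\big].$$

For $r\in[0,1)$ define
$$M_n(r)=I+r(U_n-I),\qquad g(n,r)=\frac1TE\operatorname{tr}\big[U_nM_n(r)^{-1}\big]=\frac1TE\big[\xi_1'M_n(r)^{-1}\xi_1\big].$$
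The two expressions for $g$ agree by exchangeability. Under optimal shrinkage $U_n+zI=(v/s)M_n(r_n)$, so both moments in (7) equal $Ts^2g(n,r_n)/(nv)$. This is the identity in (2), with $g_n=g(n,r_n)$.

Put $A=T+m_4-2$. Since $E\|\xi_1\|^4=Tm_4+T(T-1)$, we have $E\|U_n-I\|_F^2=TA/n$. Exchangeability and the orthogonality of conditional expectation then give
$$E[U_n\mid U_{n+1}]=U_{n+1},\qquad E\|U_n-U_{n+1}\|_F^2=\frac{TA}{n(n+1)}.\tag{8}$$

*Step 2: four properties of $g$.*

(a) The map $r\mapsto g(n,r)$ is convex, because $u/(1+r(u-1))$ is convex in $r$ for every eigenvalue $u\ge0$.

(b) We have $g(n,r)\le g(n+1,r)\le1$. The function $u\mapsto u/(1-r+ru)$ is concave, so its trace is concave on positive semidefinite matrices. Jensen's inequality with (8) gives the first bound. Jensen's inequality with $EU_{n+1}=I$ gives the second.

(c) We have $g\big(n,\tfrac{n}{n+1}r\big)\le g(n+1,r)$. Indeed,
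$$E[M_{n+1}(r)\mid\xi_1,\dots,\xi_n]=M_n\big(\tfrac n{n+1}r\big),$$
and $M\mapsto\xi_1'M^{-1}\xi_1$ is convex on positive definite matrices. Apply Jensen's inequality conditionally on $\xi_1,\dots,\xi_n$.

(d) We have $g(n,r)\ge1/(1+rA/n)$. By Cauchy–Schwarz,
$$T^2=(E\|\xi_1\|^2)^2\le E[\xi_1'M_n^{-1}\xi_1]\;E[\xi_1'M_n\xi_1],$$
and the last factor is $E\operatorname{tr}[U_nM_n]=T(1+rA/n)$.

*Step 3: monotonicity.* Write $r=r_n$ and $\tilde r=r_{n+1}$. Assumption 2 gives $\frac n{n+1}\tilde r\le r\le \tilde r$. By (a), followed by (b) and (c),
$$g(n,r)\le\max\Big\{g\big(n,\tfrac n{n+1}\tilde r\big),\;g(n,\tilde r)\Big\}\le g(n+1,\tilde r).$$
Together with (b) and (d), this proves (i) and the lower bound in (3).

*Step 4: the size of one increment.* Since $rU_n=M_n-(1-r)I$,
$$g(n,r)=\frac1r-\frac{1-r}{rT}\,E\operatorname{tr}M_n(r)^{-1}.$$
Hold $r$ fixed and put $\Delta=M_n-M_{n+1}=r(U_n-U_{n+1})$. The resolvent identity gives
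$$M_n^{-1}=M_{n+1}^{-1}-M_{n+1}^{-1}\Delta M_{n+1}^{-1}+M_{n+1}^{-1}\Delta M_n^{-1}\Delta M_{n+1}^{-1}.$$
The middle term has mean zero by (8). Each inverse has norm at most $1/(1-r)$, so the last term has trace at most $\|\Delta\|_F^2/(1-r)^3$. Therefore
$$g(n+1,r)-g(n,r)\le\frac{rA}{(1-r)^2n(n+1)}.$$

Next, $g(n+1,\cdot)$ is convex and at most $1$ on $[0,1)$. Its slope between $r$ and $\tilde r$ is thus at most $(1-g(n+1,r))/(1-r)$. Using (d) and $\tilde r-r\le r/n$,
$$g(n+1,\tilde r)-g(n+1,r)\le\frac{r^2A}{(1-r)\,n(n+1)}.$$

Add the last two bounds and use $1+r(1-r)\le5/4$ and $1/g_n\le1+h_n$. This yields
$$\log\frac{g_{n+1}}{g_n}\le\frac{g_{n+1}-g_n}{g_n}\le\frac{\delta_n}{n+1}\le\delta_n\log(1+1/n),$$
which is the upper bound in (3). Finally, $e_n\to0$, and $\delta_n\to0$ because $r_n\le b/v<1$. So the upper bound is negative for all large $n$. □

**Proof of Proposition 3.2** Formula (7) holds with $z=(v-s)/\sigma_\beta^2\ge\sigma^2/\sigma_\beta^2>0$. Both $C$ and $D$ are linear combinations of $1$, $\operatorname{tr}(U+zI)^{-1}$ and $\operatorname{tr}(U+zI)^{-2}$, with coefficients polynomial in $s$. Hence, uniformly over positive semidefinite $U$ and $s\in[0,b]$, they are bounded and have bounded first and second derivatives.

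Let $C_n=E\,C(U_n,s_n)$ and $D_n=E\,D(U_n,s_n)$. Expand in $U$ around $U_{n+1}$. The linear term has mean zero by (8), so
$$|C_{n+1}-C_n|+|D_{n+1}-D_n|=O(n^{-2})+O(s_{n+1}-s_n)=o(1/n).$$
Since $U_n\to I$ in probability,
$$C_n\to\frac{Ts_\infty}{1+z_\infty}>0,\qquad D_n\to\frac{Tv}{(1+z_\infty)^2}>0,$$
where $z_\infty=(v-s_\infty)/\sigma_\beta^2$.

Now $Vol_n=D_n/n$ and $FPE_n=C_n^2/(nD_n)$. For each sequence, the ratio of consecutive terms is $1-1/n+o(1/n)$, which is eventually below one. The limit of $n\,FPE_n$ follows from the last display. □

**Proof of Proposition 3.3** The moments (6) still hold. They show that the optimally shrunk forecast is the linear projection of $f$ on $y$ given $(X,x)$. So $FPE=Vol=v-E(f-\mu)^2$, and the projection formula gives
$$E[(f-\mu)^2\mid X]=(v-s_n)\Big(1+\frac1T\operatorname{tr}\big[\Psi(X'X/T+\tau_nI)^{-1}\big]\Big),$$
where $\tau_n=nz/T\to\tau=c(v-s)/s$.

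Under parts 1 and 2 of Assumption 3, Theorem 2.1 of Dobriban and Wager (2018) states that the second factor converges almost surely to $1/(\tau\theta)$. Here $\theta>0$ is the limiting Stieltjes transform of $XX'/T$ at $-\tau$. By Silverstein (1995), it solves
$$\frac1\theta=\tau+c\int\frac{\ell}{1+\ell\theta}\,dH,\tag{9}$$
which is (4). The factor is bounded, and Lipschitz in $\tau_n$ near $\tau$. So the variation of $s_n$ does not affect the limit, and expectations converge too.

The limit $q$ of $FPE$ thus satisfies $v-q=s/(c\theta)$. Multiplying (9) by $s/c$ and using $\int\ell\,dH=1$ gives
$$\theta=\frac{s}{c(v-q)},\qquad s-q=s\int\frac{\ell\,dH}{1+\ell\theta},\qquad q=s\int\frac{\ell^2\theta\,dH}{1+\ell\theta}.\tag{10}$$

The left side of (4) has a positive derivative in $\theta$, so $\theta$ and $q$ are continuously differentiable in $c$. Let a hat denote an elasticity with respect to $c$. The first and last equations of (10) give
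$$\hat\theta=e-1+\frac{q}{v-q}\,\hat q,\qquad \hat q=e+\eta\hat\theta.\tag{11}$$
Consequently
$$\Big(1-\frac{\eta q}{v-q}\Big)\hat q=(1+\eta)(e-e^*).$$
The factor on the left is positive, because
$$\eta q=s\int\frac{\ell^2\theta\,dH}{(1+\ell\theta)^2}\le s\int\frac{\ell\,dH}{1+\ell\theta}=s-q<v-q .$$
This proves the claim about the sign. Finally, $1/(1+\bar\ell\theta)\le\eta<1$ and $\theta\le b/(c\sigma^2)$, which give (5). □

**Proof of Corollary 1** With $\Psi=I$ we have $\eta=1/(1+\theta)$, so $e^*=1/(2+\theta)$. By (5), the continuous function $e-e^*$ is positive near zero and negative for large $c$.

At any zero of $e-e^*$ we have $\hat q=0$ and $e<1/2$. Then (11) gives $\hat\theta<0$, so $e^*$ has a positive derivative there. Since $e$ is nonincreasing, every zero is a strict crossing from positive to negative. There is therefore exactly one zero.

For the stated family, $e(c)=\alpha c/[(1+c)^{1+\alpha}-1-c]$. The denominator is convex, vanishes at zero, and has slope $\alpha$ there. So $e$ decreases from $1$.

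When $\alpha=1$, $e=1/(1+c)$, so the optimum has $\theta=c-1$. Then $q=s\theta/(1+\theta)=b(c-1)/(c+1)$. The first equation of (10) becomes $(c-1)\big(\sigma^2(c+1)+2b\big)=b$, whose positive root is $c^*$. □

**Proof of Proposition 3.4** Write $s=b\kappa(c)$. Then
$$\Gamma_c(u)=s\,\pi\,G(\pi,\gamma(u)).\tag{12}$$
By Lemma 1(a), $\Gamma_c$ is continuous with values in $(0,s)$. So $W_c'$ is positive at $0$ and negative on $[s,b]$. Every maximizer of $W_c$ therefore lies in $(0,s)$ and solves $q=\Gamma_c(q)$.

*Part (i).* For a symmetric rule, we may put the observed signals in uniformly random order without changing the law of $(f,\mu)$. In that economy, Cauchy–Schwarz gives
$$FPE\le\operatorname{Var}\big(E[f\mid X,y,x]\big).$$
The conditional mean is itself a symmetric rule and attains the bound. Thus $FPE^{\max}=F_1(T)$ in the notation of Lemma 3.

Multiply the payoffs in Economy 2 of that lemma by $\sqrt{Pc/(nd)}$, which tends to one. The result is the model of Lemma 2, in which $\zeta_i$ equals $\sqrt{bc/d}\,B_i$ with probability $\pi$ and zero otherwise. In particular $E\zeta_i^2=s$.

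Suppose the number of observations is $aT+O(1)$, so that the sampling ratio is $\alpha=a/c$. Define $W_{c,a}$ as $W_c$ with $a\gamma(u)$ in place of $\gamma(u)$, and put $\omega(q)=\alpha/(v-q)$. Lemma 1(a) gives $2\psi'(\omega(q))=s\pi G(\pi,a\gamma(q))$. Direct differentiation then gives
$$\frac{d}{dq}\,\Phi(q,\omega(q))=\omega'(q)\Big(\psi'(\omega(q))-\frac q2\Big)=\frac\alpha2\,W_{c,a}'(q).$$

We always have $\inf_\omega\Phi(q,\omega)\le\Phi(q,\omega(q))$. Since $\psi$ is convex, equality holds when $2\psi'(\omega(q))=q$, and so it holds at every maximizer of $W_{c,a}$. Hence $\inf_\omega\Phi(\cdot,\omega)$ and $W_{c,a}$ have the same maximizers. By Lemma 2, for almost every $a$, the sequence $F_2(aT+O(1))$ converges to the unique maximizer $q_a$ of $W_{c,a}$.

For almost every $a>1$, Lemma 3 now gives
$$q_{1/a}\le\liminf F_1(T)\le\limsup F_1(T)\le q_a .$$
As $a\to1$, $W_{c,a}\to W_c$ uniformly by bounded convergence. All limit points of $q_a$ and $q_{1/a}$ therefore maximize $W_c$. This proves (i).

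*A comparison principle.* The following is a standard monotone comparative statics argument (Milgrom and Shannon, 1994). Suppose $\Gamma_c<\Gamma_{c'}$ on an interval that contains all maximizers of $W_c$ and $W_{c'}$. Then $W_{c'}-W_c$ is strictly increasing on that interval. Let $q_1$ maximize $W_c$ and $q_2$ maximize $W_{c'}$. If $q_2<q_1$, then
$$W_{c'}(q_1)-W_{c'}(q_2)>W_c(q_1)-W_c(q_2)\ge0,$$
a contradiction. The fixed-point equations exclude $q_1=q_2$. Thus $q^+(c)<q^-(c')$.

To apply the principle, differentiate (12) at fixed $u$. With $\eta=\eta(\pi(c),\gamma(u))$ as in Lemma 1,
$$\frac{\partial\log\Gamma_c(u)}{\partial\log c}=e-(1-e)\eta=(1+\eta)\Big(e-\frac{\eta}{1+\eta}\Big).\tag{13}$$

*Part (ii).* Lemma 1(b) gives $0<\eta<1$, so (13) is positive whenever $e\ge1/2$. The comparison principle gives strict increase. Next, $\pi(c)\le d/c$, and $\pi G$ is nondecreasing in both arguments. So for $c\ge d$,
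$$q^+(c)\le b\,\frac dc\,G\Big(\frac dc,\gamma(b)\Big).\tag{14}$$
By Lemma 1(a), the right side tends to zero. It does not depend on $\kappa$.

*Part (iii).* Note that $\gamma(0)=\lambda$. By Lemma 1(c), there are $\bar\pi,\bar q>0$ such that $|\eta/(1+\eta)-\bar e|<\delta$ whenever $\pi\le\bar\pi$ and $u\le\bar q$. Using (14), choose $c_0$ so that $d/c\le\bar\pi$ and $q^+(c)\le\bar q$ for all $c\ge c_0$. Then (13) has the required sign for all $u\in[0,\bar q]$, and the comparison principle applies. The last claim follows from $e(c)\to0$.

*Part (iv).* Fix $\gamma$. Integrating the limit of $\eta$ in Lemma 1(c) with respect to $\log\pi$ gives
$$\pi G(\pi,\gamma)=\pi^{\min(1,1/\gamma)+o(1)}\qquad\text{as }\pi\to0 .$$
Now $q^\pm=s\pi G(\pi,\gamma(q^\pm))$ and $\gamma(q^\pm)\to\lambda$. Both $s$ and $c\pi$ have positive finite limits. Since $G$ is monotone in $\gamma$, we may bound $\gamma(q^\pm)$ between $\lambda$ and $\lambda+\delta$ and then let $\delta\to0$. This gives the exponent.

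By (10), $q(c)\sim s^2/(cv)=s\pi\lambda$. Therefore $q^\pm/q\sim G(\pi,\gamma(q^\pm))/\lambda$, and Lemma 1(c) gives its limit. □

## B Auxiliary Results

**Lemma 1 (Learning about one signal)**
*Let $\pi\in(0,1]$ and $\gamma>0$, and put $\eta(\pi,\gamma)=\partial\log(\pi G)/\partial\log\pi$.*

*(a) Let $\tilde B$ equal $B$ with probability $\pi$ and zero otherwise. Let $Y=\sqrt\gamma\tilde B+Z$, where $Z$ is independent standard normal. Then $\pi^2G=E\big[E[\tilde B\mid Y]^2\big]$. The quantity $\pi G$ lies in $(0,1)$, is continuous and nondecreasing in $\gamma$, and tends to zero as $\pi\to0$.*

*(b) $0<\eta<1$.*

*(c) Let $B$ be normal, and let $(\pi,\gamma)\to(0,\gamma_0)$ with $\gamma_0>0$. Then $\eta\to\min(1,1/\gamma_0)$. Also $G\to\gamma_0(1-\gamma_0^2)^{-3/2}$ if $\gamma_0<1$, and $G\to\infty$ otherwise.*

*Proof.* Put $\Lambda=1-\pi+\pi L$.

(a) The density of $Y$ is $\Lambda\phi$, and $E[\tilde B\mid Y=y]=\pi N(y)/\Lambda(y)$. This gives the identity. The posterior mean is nonconstant and the posterior variance is positive, so $0<\pi^2G<E\tilde B^2=\pi$. Continuity and monotonicity in $\gamma$ are standard properties of the minimum mean-square error in Gaussian noise (Guo et al., 2011). Finally, $\pi N^2/\Lambda$ tends to zero pointwise and is at most $N^2/L$, whose $\phi$-integral is $G(1,\gamma)<1$. Dominated convergence applies.

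(b) Since $B$ is symmetric, $L$ is even and strictly increasing in $|y|$. So $L\ge L(0)>0$, and $\Lambda$ is comparable to $L$, locally uniformly in $\pi\in(0,1]$. We may therefore differentiate under the integral:
$$\frac{\partial(\pi G)}{\partial\pi}=\int\frac{N^2}{\Lambda^2}\,\phi\,dy>0,\qquad \frac{\partial G}{\partial\pi}=-\int\frac{N^2}{\Lambda^2}(L-1)\,\phi\,dy .\tag{15}$$
The first formula gives $\eta>0$.

The posterior mean $\pi N/\Lambda$ is odd. It is strictly increasing, since its derivative is $\sqrt\gamma$ times the posterior variance. So $N^2/\Lambda^2$ and $L$ are both strictly increasing in $|y|$, and their covariance under $\phi$ is positive. As $\int L\phi=1$, the second formula gives $\partial G/\partial\pi<0$. Hence $\eta<1$.

(c) Put $t=\gamma y^2/(2(1+\gamma))$. For normal $B$,
$$L=\frac{\exp(t)}{\sqrt{1+\gamma}},\qquad N=\frac{\sqrt\gamma\,y}{1+\gamma}\,L .$$
A Gaussian integral shows that $\int N^2\phi$ equals $\gamma(1-\gamma^2)^{-3/2}$ for $\gamma<1$ and is infinite for $\gamma\ge1$. If $\gamma_0<1$, dominated convergence in $G$ and in (15) gives both claims.

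Now let $\gamma_0\ge1$. Fatou's lemma gives $G\to\infty$. Put $k=\pi/\big((1-\pi)\sqrt{1+\gamma}\big)$ and
$$I_j=\int_0^\infty\frac{t^{1/2}\exp((1-1/\gamma)t)}{(1+k\exp t)^j}\,dt,\qquad \tilde I=\int_0^\infty\frac{t^{-1/2}\exp((1-1/\gamma)t)}{1+k\exp t}\,dt .$$
Changing variables in (15) gives $\eta=I_2/((1-\pi)I_1)$. The derivative of $(1+k\exp t)^{-1}$ is $(1+k\exp t)^{-2}-(1+k\exp t)^{-1}$. Integration by parts, with vanishing boundary terms, therefore gives $I_1-I_2=(1-1/\gamma)I_1+\tilde I/2$. Thus
$$(1-\pi)\,\eta=\frac1\gamma-\frac{\tilde I}{2I_1}.$$
By Fatou's lemma, $I_1\to\infty$. Splitting $\tilde I$ at any $K>0$ gives $\tilde I\le2\sqrt K\exp(K)+I_1/K$. So $\tilde I/I_1\to0$ and $\eta\to1/\gamma_0$. □

The next lemma is the linear Gaussian case of Barbier et al. (2019, Theorems 1 and 2, summarized in their equations (3)–(9)).

**Lemma 2 (Bayes risk with independent coefficients)**
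*Let $\zeta_1,\dots,\zeta_n$ be i.i.d. from a fixed nondegenerate law with all moments finite and $E\zeta_1^2=s<v$. Observe $x_t$ and $y_t=n^{-1/2}x_t'\zeta+\sqrt{v-s}\,Z_t$ for $t\le m$, where $x_t\sim N(0,I_n)$ and $Z_t\sim N(0,1)$ are all independent, and $m/n\to\alpha$. Let $\psi$ be the convex function with $\psi(0)=0$ and*
$$2\psi'(\omega)=E\big[E[\zeta_1\mid\sqrt\omega\,\zeta_1+Z_1]^2\big].$$
*Put*
$$\Phi(q,\omega)=\psi(\omega)-\frac{\omega q}2-\frac\alpha2\log(v-q).$$
*For almost every $\alpha>0$, the function $q\mapsto\inf_{\omega\ge0}\Phi(q,\omega)$ has a unique maximizer on $[0,s]$, and $n^{-1}E\|E[\zeta\mid\text{data}]\|^2$ converges to it.*

Lemma 2 does not apply directly to Assumption 4. There the number of observed true signals is fixed, and the variance of the omitted component is random. The last lemma shows that these differences are immaterial. It uses a chain-rule averaging argument in the spirit of Montanari (2008).

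Let *Economy 1* be that of Assumption 4, with the observed signals in uniformly random order. In *Economy 2*, each of the $n$ coefficients independently equals $\sqrt{b/P}\,B_i$ with probability $\pi=\pi(c)$ and zero otherwise. Its noise is Gaussian with variance $\varsigma_2^2=(v-s)nd/(Pc)$, where $s=b\kappa(c)$.

In Economy $i$, let $\beta^i$ be the vector of observed coefficients and $\mathcal D_t^i$ the first $t$ observations. Put $F_i(t)=E\|E[\beta^i\mid\mathcal D_t^i]\|^2$.

**Lemma 3 (Comparing the two economies)**
*Let $a>1$, and let $t/T$ converge to a positive constant. For $\{i,j\}=\{1,2\}$,*
$$F_i(t)\le F_j(\lceil at\rceil)+o(1).$$

*Proof.* *Step 1: a coupling.* Use the same signals and the same $B_1,\dots,B_n$ in both economies. Independently, draw a uniform ordering of the signals and $K\sim\text{Binomial}(n,\pi)$. Let the supports $S_1$ and $S_2$ be the first $P_x$ and the first $K$ signals in that ordering. Let $\beta^\circ$ be the common coefficient vector on $S_1\cap S_2$, with zeros elsewhere.

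Since $E|K-P_x|=o(n)$, we have $E\|\beta^i-\beta^\circ\|^2\to0$. So we may replace $\beta^i$ by $\beta^\circ$ in the definition of $F_i$, at a cost of $o(1)$ uniformly in $t$. I do so below.

Put $J=(S_1\setminus S_2,\,S_2\setminus S_1)$. Each signal belongs to one of these sets with probability $o(1)$. By subadditivity, the entropy satisfies $\operatorname{Ent}(J)=o(n)$.

Given the unobserved coefficients, the noise in Economy 1 is i.i.d. Gaussian with variance $\varsigma_1^2=\sigma^2+\|\beta_{\text{unobserved}}\|^2$. Both $\varsigma_1^2$ and $\varsigma_2^2$ tend to $v-s$ in $L^1$. Put $\varsigma=\min(\varsigma_1,\varsigma_2)$. We can then write observation $k$ as
$$y_k^i=x_k'\beta^\circ+\varsigma Z_k+w_k^i,\qquad w_k^i=x_k'(\beta^i-\beta^\circ)+\sqrt{\varsigma_i^2-\varsigma^2}\,\tilde Z_k ,$$
where $Z_k,\tilde Z_k$ are independent standard normals. Here $E(w_k^i)^2\to0$.

*Step 2: side information that equates the economies.* Put $O_k^i=(J,\varsigma_1,w_1^i,\dots,w_k^i)$. Given the signals, $J$ and $\varsigma_1$, the sequence $w^i$ is independent of $(\beta^\circ,Z)$. So the posterior of $\beta^\circ$ given $(\mathcal D_k^i,O_k^i)$ is its posterior given $J$, $\varsigma_1$ and the first $k$ pairs $(x_l,\,x_l'\beta^\circ+\varsigma Z_l)$. Therefore
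$$\bar F(k)=E\|E[\beta^\circ\mid\mathcal D_k^i,O_k^i]\|^2$$
is the same for $i=1,2$. It is nondecreasing in $k$, and $\bar F(k)\ge F_i(k)$.

*Step 3: the side information is small.* Work in Economy $j$ and drop the superscript. Let $m=\lceil at\rceil$, and let $X$, $y$ and $w$ refer to the first $m$ dates. Write $\mathcal I$ for mutual information. Given $(X,J)$, the pair $(\varsigma_1,w)$ is independent of $\beta^\circ$. Hence
$$\mathcal I(O_m;y\mid X)\le\operatorname{Ent}(J)+\mathcal I(\varsigma_1,w;\,y\mid X,J,\beta^\circ).$$

Mutual information is at most the expected relative entropy to any reference law. Take the reference law $N(X\beta^\circ,\varsigma_2^2I)$, and put $\varrho=\varsigma^2/\varsigma_2^2$. The last term is then at most
$$\frac m2\,E\Big[\frac{w_1^2}{\varsigma_2^2}+\varrho-1-\log\varrho\Big]=o(T),$$
because $\varrho\le1$ is bounded away from zero and tends to one in probability.

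Future signals are independent of the past, and $O_k$ is part of $O_m$. The chain rule thus gives
$$\sum_{k<m}\mathcal I(O_k;y_{k+1}\mid\mathcal D_k,x_{k+1})\le \mathcal I(O_m;y\mid X)=o(T).$$
Since $m-t$ is of order $T$, some $k\in[t,m)$ has a summand $\iota=o(1)$. Fix that $k$.

*Step 4: from information to forecasts.* For densities $p_1,p_2$, let $\mathcal H^2=\int(\sqrt{p_1}-\sqrt{p_2})^2$. This is at most $2$ and at most the relative entropy. By Cauchy–Schwarz,
$$\Big(\int y\,(p_1-p_2)\Big)^2\le2\mathcal H^2\int y^2(p_1+p_2).$$
Apply this to the conditional densities of $y_{k+1}$ with and without $O_k$. Take expectations, and use Cauchy–Schwarz again with $E\mathcal H^4\le2\iota$:
$$E\big(E[y_{k+1}\mid\mathcal D_k,O_k,x_{k+1}]-E[y_{k+1}\mid\mathcal D_k,x_{k+1}]\big)^2\le4\sqrt{2\iota\,Ey_{k+1}^4}.$$
The fourth moment is bounded, so the right side is $o(1)$.

The term $\varsigma Z_{k+1}$ contributes nothing to either conditional mean, and $w_{k+1}$ contributes $o(1)$ in $L^2$. The vector $x_{k+1}$ is isotropic and independent of $(\beta^\circ,\mathcal D_k,O_k)$. It follows that
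$$\bar F(k)-F_j(k)=E\big\|E[\beta^\circ\mid\mathcal D_k,O_k]-E[\beta^\circ\mid\mathcal D_k]\big\|^2=o(1).$$
Therefore
$$F_i(t)\le\bar F(t)\le\bar F(k)\le F_j(k)+o(1)\le F_j(m)+o(1).\qquad\square$$
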